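# Task Confusion Without Calculus: Short Proofs of Infeasibility and Feasibility in Class-Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Infeasibility Theorem of Khademi Nori and Kim states that a discriminative class-incremental model can be free of forgetting and still fail to be optimal. Its hypothesis is that the diagonal loss and the entire loss are incompatible. We prove the theorem at full strength in one step, without lemmas or derivatives. The step is short because the hypothesis already contains the conclusion, so this proof shortens the original without adding an idea. We then prove an infeasibility result that does not assume incompatibility, by a counting argument. At each input, $T$ task heads nominate $T$ labels, and the model selects one. Rotating the tasks makes each nominee correct exactly once while keeping the diagonal loss at zero. Hence the model's $T$ accuracies sum to one. We also prove the Feasibility Theorem and determine in what sense the conjectured $100/T\%$ accuracy bound holds for models that do not forget.

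## 1 Introduction

A class-incremental learning (class-IL) model meets its classes in $T$ successive tasks and is then tested on all of them, without being told the task. It can fail in two ways. It may lose a distinction that it had learned, which is catastrophic forgetting (CF). It may also never learn to separate classes of different tasks, which is task confusion (TC).

Khademi Nori and Kim [1] separate the two by arranging pairwise losses in a block matrix. CF concerns the diagonal blocks, and TC concerns the others. Their main result, the Infeasibility Theorem, says that the minimizer of the diagonal loss does not minimize the entire loss when the two losses are incompatible. They interpret it as saying that discriminative modeling cannot deliver optimal class-IL. We treat both the formal statement and this interpretation.

Three earlier arguments are closest to ours:

- The original paper [1] presents the theorem after a pairwise decomposition lemma and an incompatibility lemma. Its proof observes that the two minimizers differ, passes to a nonzero gradient, and concludes non-optimality. We keep only the first observation. The theorem is quoted in [2, Theorem 2.1], and we know of no other proof of it.
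- Khademi Nori and Wang [3] establish TC without incompatibility for regularized linear softmax heads. They assume Gaussian features with a shared covariance and derive a closed form for the trained head. Our argument needs no Gaussian model or closed form, but it does not predict what a particular training algorithm will output.
- Lesort, Stoian and Filliat [4] argue that regularization leaves the inter-task inequalities unenforced. They give a four-point example in which one model without forgetting fails. Our argument covers every such model and every learner that retains only within-task conditionals, and it gives the exact constant $1/T$.

This paper makes three contributions:

- We prove the Infeasibility Theorem as stated in [1] from a single clause of its hypothesis. The gain consists only in removing unnecessary steps.
- We show that the hypothesis can never hold for the particular pairwise losses written in [1].
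- For pairwise classification errors, we prove infeasibility without incompatibility by one counting identity. The averaging follows the pattern of no-free-lunch arguments [6].

For discriminative modeling, Theorem 1 and Proposition 1 stand alone, while Lemma 1 gives Theorem 2 and Corollary 1. For generative modeling, we prove Theorem 3 and Corollary 2. No proof relies on a cited result.

## 2 Mathematical framework for Class-IL

There are $T\ge2$ tasks, indexed by the integers modulo $T$. Each has $C$ classes, so there are $N=TC$ labels. We write $(i,m)$ for the $m$th label of task $i$. A *problem* is the law $p$ of an input-label pair $(X,Y)$.

### 2.1 Discriminative modeling

A model $\theta$ incurs a real loss $\rho_{kl}(\theta)$ for each ordered pair of distinct labels. Let $|\boldsymbol P_{ij}(\theta)|$ be the sum of these entries over $k$ in task $i$ and $l$ in task $j$. The diagonal loss and the entire loss are

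$$
D(\theta)=\sum_i|\boldsymbol P_{ii}(\theta)|,\qquad L(\theta)=\sum_{i,j}|\boldsymbol P_{ij}(\theta)|. \tag{1}
$$

The next two definitions are those of [1, Definitions 3, 4 and 6]. For now, the entries $\rho_{kl}$ are arbitrary.

**Definition 1** (CF-Optimality and Optimality)**:** *A model is CF-optimal if it minimizes $D$, and optimal if it minimizes $L$.*

**Definition 2** (Incompatibility)**:** *Nonzero functions $L$ and $D$ are incompatible, written $L\nparallel D$, if they are differentiable at $\theta^L=\arg\min L$ and $\theta^D=\arg\min D$, and*

$$
\theta^L\ne\theta^D,\qquad \nabla L(\theta^L)=\nabla D(\theta^D)=0,\qquad \nabla L(\theta^D)=\nabla D(\theta^L)\ne0. \tag{2}
$$

The notation treats the minimizers as unique, and the restatement in [2] says so explicitly. Appendix A also covers the reading in which they are not unique.

**Theorem 1** (Infeasibility Theorem of [1])**:** *If $L\nparallel D$, then the CF-optimal model $\theta^D$ is not optimal.*

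*Proof: See Appendix A.* $\square$

In plain words, the only optimal model is $\theta^L$, and (2) says that $\theta^D$ is a different model. All the difficulty therefore lies in whether the hypothesis holds. This depends on the entries.

For a predictor $f_\theta$ and an integrable loss $v$, the entries in [1] are

$$
\rho_{kl}(\theta)=\frac1{N-1}\,\mathbb E\big[v(f_\theta(X),Y)\,\mathbf 1\{Y\in\{k,l\}\}\big]. \tag{3}
$$

This is the form used in [1, Appendix A] and [2, Eq. 3]. It agrees with [1, Eq. 3] when each class is supported on its own input region, as in that paper.

**Proposition 1** (Proportionality)**:** *For the entries (3), $D=\frac{C-1}{N-1}L$. In particular, $L\nparallel D$ never holds.*

*Proof: See Appendix B.* $\square$

The reason is that (3) charges an example the same loss whichever rival class it is paired with. To express TC, an entry must compare its two classes. We therefore use pairwise errors from here on, as in [3, Eq. 4], weighted by class frequency.

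A *model* is now any measurable rule $f$ that ranks the $N$ labels at each input. For example, a network ranks labels by their logits, with ties broken in a fixed order. Set

$$
\rho_{kl}(f)=\Pr[\,Y=k\text{ and }f\text{ ranks }l\text{ above }k\text{ at }X\,]. \tag{4}
$$

The model predicts its top label, and its *accuracy* is the probability that this label is $Y$. Its *$i$th head* returns the highest-ranked label of task $i$. Thus $L(f)=0$ exactly when the accuracy is one. Likewise, $D(f)=0$ exactly when the head of the true task is almost surely correct.

**Definition 3** (Rotations)**:** *Let $(X,J)$ be a random input and task index. For each $i$, let $h_i$ be a measurable map from inputs to labels of task $i$. For $s=0,\dots,T-1$, the rotation $p^s$ is the law of $(X,h_{J+s}(X))$.*

**Lemma 1** (Rotation Lemma)**:** *The accuracies of any model on $p^0,\dots,p^{T-1}$ sum to at most one. If the model's heads are the maps $h_i$, then the sum equals one, and the model has $D=0$ on every rotation.*

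*Proof: See Appendix C.* $\square$

For example, suppose that a tree head answers "oak" on some input and a vehicle head answers "truck". One rotation labels this input oak, and the other labels it truck. Neither head ever errs on its own task, yet the model is right on this input in only one of the two problems.

To state a result about learners as well as models, we make precise what it means to retain only conditional probabilities.

**Definition 4** (Purely Discriminative Learner)**:** *A learner, possibly randomized, is purely discriminative if its output model depends on the problem only through the following: the within-task conditionals $\Pr[Y=\cdot\mid X,\ Y\text{ in task }i]$, the set of minimizers of each diagonal block, and the overall marginals of $X$ and of $Y$.*

Such a learner has exact knowledge of these objects, unlimited computation, and no forgetting.

**Theorem 2** (Infeasibility Without Incompatibility)**:** *For the entries (4), the following hold.*

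*(i) Let $p$ be any problem whose classes have disjoint supports, and let $f$ be any CF-optimal model for $p$. There are $T$ problems $p^0=p,p^1,\dots,p^{T-1}$, with the same input distribution, such that $f$ is CF-optimal for all of them and optimal for at most one. The average accuracy of $f$ on them is exactly $1/T$, although each admits accuracy one.*

*(ii) For each $\varepsilon\in(0,1)$, there are $T$ problems on $N$ inputs, with equiprobable classes, such that every purely discriminative learner has expected accuracy at most $1/T$ on one of them. On each of these problems, every optimal model has accuracy $1-\varepsilon+\varepsilon/T$.*

*Proof: See Appendix C.* $\square$

In part (i), the problems are built from the given model. In part (ii), they are fixed before the learner is chosen. Theorem 2 supplements Theorem 1 and does not imply it, since Theorem 1 concerns a single problem and arbitrary entries. Corollary 1 below shows that, without a further hypothesis, one cannot conclude that every CF-optimal model fails on the given problem itself.

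### 2.2 Generative modeling

In the generative setting of [1], each loss term belongs to a single class. The loss matrix has only the diagonal blocks $\boldsymbol Q_{ii}(\theta)$. A model is optimal if it minimizes the sum of all entries.

**Theorem 3** (Feasibility Theorem of [1])**:** *A generative model that minimizes every $|\boldsymbol Q_{ii}|$, or merely their sum, is optimal.*

*Proof: See Appendix D.* $\square$

The argument is that of [1], included for completeness. The rotations explain the contrast with Theorem 2. They preserve every head and change which inputs belong to which task. A generative model records that assignment.

## 3 Optimality analysis of Class-IL strategies

### 3.1 Strategies that only prevent forgetting

Hypothesis 1 of [1] proposes that CF-optimal models have accuracy at most $100/T\%$, with regularization schemes as the intended examples. That paper also notes experiments that exceed the bound. For CF-optimality in the sense of Definition 1, the bound holds on average over rotations and can fail on an individual problem.

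**Corollary 1** (Average Accuracy Corollary)**:** *On a problem with disjoint class supports, every CF-optimal model has average accuracy exactly $1/T$ over its rotations. On the problem itself, some CF-optimal models have accuracy one and others have accuracy zero.*

*Proof: See Appendix D.* $\square$

A guarantee of zero forgetting therefore implies no nontrivial upper or lower bound on class-IL accuracy. The accuracy of a particular scheme depends on which CF-optimal model it selects. A trained network may carry information about the inputs of each task, for instance in the size of its logits. A scheme that uses this information falls outside Definition 4.

### 3.2 Generative classifier

A generative classifier [7] fits a separate distribution $g_k$ to each class and applies Bayes' rule. Theorem 3 concerns its own training loss. The following standard fact compares it with discriminative learners under the same loss.

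**Corollary 2** (Generative Classifier Corollary)**:** *Suppose the input space is finite and every class has positive probability $\pi_k$. Let $g_k$ minimize $\mathbb E[-\log g(X)\mid Y=k]$ over all distributions $g$. Ranking the labels by $\pi_kg_k(x)$ minimizes $L$ for the entries (4). In particular, this classifier is optimal on every problem in Theorem 2(ii).*

*Proof: See Appendix D.* $\square$

## 4 Big picture and conclusion

The Infeasibility Theorem follows in one step from its hypothesis. The phenomenon it describes can be proved without that hypothesis, and almost as briefly. Within-task heads nominate $T$ labels, and the diagonal loss does not depend on which nominee the model selects. Over the $T$ rotations, each nominee is correct once. A learner that is to beat $1/T$ in the worst case must retain information about which inputs each task produces. Generative modeling is one way to retain it.

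## Appendix A

### Infeasibility Theorem (Theorem 1)

The unique minimizer of $L$ is $\theta^L$, and $\theta^D\ne\theta^L$ by (2), so $L(\theta^D)>L(\theta^L)$. $\square$

*If minimizers are not assumed unique,* use the last clause of (2) instead. With $u=\nabla L(\theta^D)\ne0$, we have

$$
L(\theta^D-tu)=L(\theta^D)-t\|u\|^2+o(t)<L(\theta^D)
$$

for small $t>0$. This applies to every CF-optimal model for which (2) is assumed.

## Appendix B

### Proportionality (Proposition 1)

Put $q_k=\mathbb E[v(f_\theta(X),Y)\mathbf 1\{Y=k\}]$, so that $\rho_{kl}=(q_k+q_l)/(N-1)$. Each label occurs in $2(N-1)$ ordered pairs, of which $2(C-1)$ lie within its task. Hence

$$
L=2\sum_kq_k,\qquad D=\frac{2(C-1)}{N-1}\sum_kq_k.
$$

If $C=1$, then $D$ is the zero function, which Definition 2 excludes. If $C\ge2$, then $\nabla D(\theta^D)=0$ forces $\nabla L(\theta^D)=0$, contrary to (2). $\square$

## Appendix C

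### Rotation Lemma (Lemma 1)

Let $\hat y(X)$ be the model's prediction. As $s$ varies, $h_{J+s}(X)$ runs through one label from each task. These labels are distinct, so

$$
\sum_{s=0}^{T-1}\mathbf 1\{\hat y(X)=h_{J+s}(X)\}\le1. \tag{5}
$$

Taking expectations gives the first claim.

Now suppose the $h_i$ are the model's heads. The top label is also the top label of its own task, so equality holds in (5). In each rotation, the true label $h_{J+s}(X)$ is ranked first within its task, so $D=0$. $\square$

### Infeasibility Without Incompatibility (Theorem 2)

*(i)* Disjoint class supports mean that the label is a function of the input. On any such problem, ranking the true label first gives $D=L=0$. So a model is CF-optimal exactly when $D=0$, and optimal exactly when its accuracy is one.

Let $J$ be the task of $Y$, and form the rotations using the heads of $f$. Since $D(f)=0$, we have $Y=h_J(X)$ almost surely, so $p^0=p$. Since $J$ is a function of $X$, the label is a function of the input in every rotation. By Lemma 1, $f$ is CF-optimal for each rotation and its accuracies sum to one. Their average is $1/T$, and at most one of them equals one.

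*(ii)* Draw a task $J$ and an index $M\in\{1,\dots,C\}$ uniformly and independently. Let $U=J$ with probability $1-\varepsilon$, and otherwise let $U$ be a fresh uniform task index. Put $X=(U,M)$ and $h_i(u,m)=(i,m)$. The rotations are

$$
p^s\big((u,m),(i,m')\big)=\frac{\mathbf 1\{m=m'\}}{N}\Big((1-\varepsilon)\mathbf 1\{i=u+s\}+\frac{\varepsilon}{T}\Big). \tag{6}
$$

None of the data in Definition 4 depends on $s$:

- Both marginals are uniform.
- Every input has positive probability in every task. Given input $(u,m)$ and task $i$, the label is $(i,m)$.
- Consequently, the minimizers of $|\boldsymbol P_{ii}|$ are exactly the models whose $i$th head is $h_i$.

The learner's output therefore has the same law for all $s$. By Lemma 1, its expected accuracies sum to at most one, so one of them is at most $1/T$.

It remains to identify the optimal models. On a finite input space,

$$
L(f)=\sum_x\sum_kp(x,k)\,r_x(k), \tag{7}
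$$

where $r_x(k)$ counts the labels ranked above $k$ at $x$. If a less probable label is ranked above a more probable one, swapping them strictly decreases (7). All rankings with no such pair have the same loss. So the optimal models are exactly those that rank labels in nonincreasing order of $p(x,\cdot)$. Under (6), they predict $(u+s,m)$ and have accuracy $1-\varepsilon+\varepsilon/T$. $\square$

The constant $1/T$ in (ii) cannot be lowered, because always predicting $h_0(x)$ attains it on every rotation.

## Appendix D

### Feasibility Theorem (Theorem 3)

The sum of all entries is $\sum_i|\boldsymbol Q_{ii}|$, and a model that minimizes every summand minimizes the sum. $\square$

### Average Accuracy Corollary (Corollary 1)

The average is given by Theorem 2(i). Ranking the true label first gives $D=0$ and accuracy one. Ranking a label of another task first, and the true label second, gives $D=0$ and accuracy zero. $\square$

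### Generative Classifier Corollary (Corollary 2)

Write $p_k=p(\cdot\mid Y=k)$. A distribution $g$ that vanishes somewhere on the support of $p_k$ has infinite loss. For any other $g$, the inequality $\log t\le t-1$ gives

$$
\sum_{x:\,p_k(x)>0}p_k(x)\log\frac{g(x)}{p_k(x)}\le\sum_{x:\,p_k(x)>0}\big(g(x)-p_k(x)\big)\le0,
$$

with equality throughout only when $g=p_k$. Hence $g_k=p_k$ and $\pi_kg_k(x)=p(x,k)$. Ranking by these values minimizes (7), as shown in Appendix C. $\square$

## Related Work

Kim et al. [5] factor a class-IL prediction into a within-task prediction and a task-ID prediction. They show that good performance on both is necessary and sufficient for good class-IL performance. Our rotations use the same factorization, holding the first factor fixed and permuting the second. The freedom to shift one task's logits without changing its within-task loss is analyzed in [3], and it underlies the second claim of Corollary 1. Bounds on TC for prototype heads on pretrained features appear in [2]. Those heads store input statistics for each class, so Theorem 2(ii) does not apply to them.
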